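# Breaking Ties among Many Noisy Examples in Hopfield-like Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benedetti, Dotsenko, Fischetti, Marinari and Oshanin found that a pseudo-inverse rule based on the population covariance represents one archetype by several attractors. These are symmetric in the examples, biased towards one of them, or biased against one. We ask which neurons distinguish these attractors, and what else those neurons can hold. We answer rigorously at zero temperature, for fixed dataset quality $\rho$ and a large number $K$ of examples per archetype. At load $\alpha\le K^{-3}$, every fixed point near the archetype follows the majority vote of its examples, apart from the fraction $\tau$ of neurons where the vote is tied and a further fraction $O(K^2(\alpha+\tau^2)^2)$. For even $K$ and $\alpha$ of order $\tau^2$, the tied neurons form a second associative memory, which we solve in the limit $N\to\infty$ followed by $K\to\infty$. We obtain sharp critical loads for symmetric and biased states protected by energy barriers, with a tricritical point at $\rho^2=2/3$. We also find *guest states*, in which the tied neurons retrieve an unrelated example or archetype. For $\rho\le0.9$ their critical value of $\alpha/\tau^2$ is exactly the Amit–Gutfreund–Sompolinsky constant $0.1379\ldots$

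## I. Introduction

An attractor neural network stores information in the minima of an energy function [1]. In the Hopfield model, the replica symmetric (RS) theory of Amit, Gutfreund and Sompolinsky (AGS) predicts that these memories survive up to $0.1379\ldots$ patterns per neuron [2]. If the stored patterns are noisy examples of hidden archetypes, minima can also appear near the archetypes, and the network generalizes [3, 4].

Benedetti et al. [5] studied generalization under a pseudo-inverse rule that uses the expected correlations of the examples. Their replica analysis gives three kinds of generalizing states. The Fully Symmetric (FS) state treats all examples alike, the Class Representative (CR) state favors one, and the Outlier Excluding (OE) state disfavors one. The three have almost the same archetype overlap. As the load grows, CR and OE sometimes merge with FS and sometimes vanish abruptly.

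This raises a microscopic question: on which neurons do these states differ, and what else can be written there? We show that, for many examples and small load, the differences sit on the neurons where the examples are evenly split. The archetype's signal vanishes on these neurons, but their couplings still encode the entire dataset. They therefore behave as a smaller network inside the attractor. In CR and OE states it retrieves an example of the same family or its negative. It can also retrieve an unrelated pattern, while the other neurons continue to represent the concept.

Our main results concern zero temperature, fixed quality $\rho$, and the limit $N\to\infty$ followed by $K\to\infty$. The transitions occur at loads that are extensive in $N$ and exponentially small in $K$. In this regime we prove both existence and non-existence of states protected by barriers, with no ansatz on the overlaps.

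Sections II and III review earlier work and define the model. Section IV reduces the energy landscape to that of the tied neurons, and Sec. V gives its phase diagram. Section VI compares it with the replica theory. The theorems are proved in the Appendices.

## II. Related Work

Mixtures of independent patterns go back to Ref. [6]. Gayrard [7] constructed a large class of them and proved that they are fixed points for up to order $N/\log N$ patterns. Her mixtures consist of successive blocks, each deciding the neurons left tied by the preceding even blocks. Tie breaking as a source of attractors is thus known at vanishing load. Here it is shown to control the states of Ref. [5] at extensive load, where it yields exact thresholds. For Hebbian couplings, networks trained on noisy examples have also been treated by signal-to-noise analysis [8], dynamical mean-field theory [9] and random duality [10].

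Rigorous energy barriers at extensive load originate with Newman [11]. We borrow the strategy of uniform estimates in overlap space from Bovier and Gayrard [12] and Talagrand [13]. Recent work addresses the equilibrium free energy of the standard Hopfield model [14, 15], and is not needed below. In that model, replica symmetry breaking is predicted to move the capacity from the AGS value to about $0.1382$ [16, 17]. In our limit the AGS value receives no correction.

## III. Model Description

Take $M$ independent uniform archetypes $\eta^\gamma\in\{\pm1\}^N$. Each has $K$ examples $\xi_i^{\gamma k}=\eta_i^\gamma\zeta_i^{\gamma k}$, where the $\zeta$ are independent signs of mean $\rho\in(0,1)$. There are $P=MK$ examples, and $P/N\to\alpha>0$. Put
$$q=\rho^2,\qquad g=\frac1{1-q},\qquad B=(1-q)I_K+q\mathbf 1\mathbf 1^{\mathsf T},\qquad \overline C=I_M\otimes B .$$
The model of Ref. [5] has couplings $J_{ij}=\psi_i\cdot\psi_j/N$ for $i\ne j$, where $\psi_i=\overline C^{-1/2}\xi_i\in\mathbb R^P$. Let $m(\sigma)=N^{-1}\sum_i\sigma_i\xi_i$ be the vector of example overlaps. Up to an additive constant, the energy of $\sigma\in\{\pm1\}^N$ is
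$$H(\sigma)=-\frac N2|w(\sigma)|^2,\qquad w(\sigma)=\overline C^{-1/2}m(\sigma). \tag{1}$$
Vectors in $\mathbb R^P$ are split into $M$ blocks of length $K$, one per family.

The dynamics flips one neuron at a time, each flip lowering $H$. Its *fixed points* satisfy
$$\sigma_i\,\psi_i\cdot w(\sigma)\ge|\psi_i|^2/N>0\quad\text{for all }i. \tag{2}$$

We study the first archetype, with overlap $O=N^{-1}\sum_i\eta^1_i\sigma_i$. Multiplying $\sigma_i$ and all pattern entries at site $i$ by $\eta_i^1$, we may assume $\eta^1_i=1$. The law of the other families is unchanged. The vote at neuron $i$ is $S_i=\sum_k\xi_i^{1k}$, and the majority is $\hat\eta_i=\operatorname{sgn}S_i$, with $\operatorname{sgn}0=0$. The *tied neurons* form the set $\mathcal T=\{i:S_i=0\}$. Their expected fraction $\tau$ is zero for odd $K$, while for even $K$
$$\tau=\binom K{K/2}\Big(\frac{1-q}4\Big)^{K/2}\sim\sqrt{\frac2{\pi K}}\,(1-q)^{K/2}. \tag{3}$$
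The majority has mean overlaps $\bar m^{1k}=\mathbb E|S|/K$ and $\bar m^{\gamma k}=0$ for $\gamma\ge2$. With $\bar w=\overline C^{-1/2}\bar m$, the field it generates is
$$\psi_i\cdot\bar w=\kappa S_i,\qquad \kappa=\frac{\mathbb E|S|}{\mathbb ES^2}\ge\frac1K . \tag{4}$$

Throughout, "w.h.p." means with probability tending to one as $N\to\infty$ at fixed $K$. The symbol $o(1)$ denotes a quantity bounded w.h.p. by a deterministic number that tends to zero as $K\to\infty$. Constants $c,C>0$ never depend on $K$ or $N$.

## IV. Mean-Field Theory of the Tied Neurons

### A. Rigidity of the majority

**Theorem 1.** *For each $\rho\in(0,1)$ there are $d_0,C,K_0>0$ such that the following holds w.h.p. if $K\ge K_0$ and $0<\alpha\le K^{-3}$. Call a fixed point with $O\ge1-2d_0$ a* concept state. *Every concept state disagrees with the majority on at most $CK^2(\alpha+\tau^2)^2N$ untied neurons, and satisfies $|w(\sigma)-\bar w|\le C(\sqrt\alpha+\tau)$. The dynamics started at the archetype ends in a concept state.*

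For odd $K$, the overlaps of a concept state with its $K$ examples therefore differ by at most $CK^2\alpha^2$. For even $K$ we will find differences of order $\tau$ that persist at arbitrarily small load.

### B. The reduced energy

From now on $K$ is even and
$$\alpha=a\tau^2,\qquad a>0\text{ fixed}.$$
Define the rescaled overlaps and the weight of family $\gamma$ by
$$\mu=\frac{m-\bar m}\tau,\qquad v(\sigma)=\overline C^{-1/2}\mu,\qquad W_\gamma=|v_\gamma|\ge\max_k|\mu^{\gamma k}| .$$
For concept states, Theorem 1 shows that $|v|\le C$. Together with (A4) below, it also gives, uniformly in $\gamma$ and $k$,
$$\mu^{\gamma k}=\frac1{|\mathcal T|}\sum_{i\in\mathcal T}\xi_i^{\gamma k}\sigma_i+o(1). \tag{5}$$
Thus $\mu$ records what the tied neurons retrieve.

Let $w^\circ=N^{-1}\sum_i\hat\eta_i\psi_i$. The rescaled energy and its zero-temperature Hubbard–Stratonovich transform are
$$\mathcal E(\sigma)=\frac{H(\sigma)/N+\frac12|w^\circ|^2}{\tau^2},\qquad F_N(v)=\min_\sigma\Big[\mathcal E(\sigma)+\frac12|v-v(\sigma)|^2\Big]. \tag{6}$$
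Expanding the square shows that the minimizers are the configurations *aligned* with $v$, meaning $\sigma_i\psi_i\cdot(\bar w+\tau v)\ge0$ for all $i$. By (2), $\mathcal E(\sigma)=F_N(v(\sigma))$ at every fixed point.

Let $b$ be $w^\circ$ with its first block set to zero. It is the crosstalk produced by the untied neurons. Put $e_1=b/|b|$, and obtain $e_2$ by applying a fixed antisymmetric orthogonal matrix to every block of $e_1$. Write $v=x+y$, with $y$ in the plane $\Pi=\operatorname{span}(e_1,e_2)$ and $x\perp\Pi$. Finally, let $\mathbb E_0$ average over a fresh $\psi$ conditioned on a tie, and set $G(h,s)=\mathbb E|h+sZ|$ with $Z$ standard normal.

**Theorem 2.** *Fix $\rho$, $a$ and $R$. For even $K$ and $\alpha=a\tau^2$, we have $\sup_{|v|\le R}|F_N(v)-F(v)|=o(1)$, where*
$$F(x+y)=\frac12|x|^2+\frac12|y-\sqrt a\,e_1|^2-\mathbb E_0\,G(\psi\cdot x,|y|). \tag{7}$$

The approximation is uniform over all $P$ overlaps, because the number of examples per tied neuron, $P/|\mathcal T|\approx a\tau$, is small. The crosstalk remains comparable to the signal, since it comes from the whole network.

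## V. Analytical Characterization of the Tie-Breaking States

For $t>0$ and a gain $\lambda\ge1$, define
$$A_\lambda(t)=\lambda\frac{\operatorname{erf}t}t-\frac2{\sqrt\pi}e^{-t^2},\qquad Q(t)=\frac{\sqrt\pi}2\,\frac{e^{t^2}\operatorname{erf}t}t . \tag{8}$$
Let $t_\lambda$ be the largest solution of $A_\lambda(t)=\sqrt{2a}$, when there is one. For $\lambda=1$ this is the AGS equation, and $\alpha_{\rm AGS}=\frac12\max A_1^2=0.1379\ldots$ The three critical loads are
$$a_{\rm fs}=\frac2\pi(g-1)^2,\qquad a_{\rm b}=\frac12\sup_{t>0}A_g(t)^2,\qquad a_{\rm gu}=\frac12\max_{t:\,Q(t)\ge g}A_1(t)^2 . \tag{9}$$

For $\delta>0$, call $\sigma$ *$\delta$-stable* if every path of single flips from $\sigma$ to a configuration of lower energy visits an energy of at least $H(\sigma)+\delta\tau^2N$. Such a state is a fixed point protected by an extensive barrier.

**Theorem 3 (existence).** *Fix $\rho\in(0,1)$ and $a>0$. There is $\delta>0$ such that, for all large even $K$ and $\alpha=a\tau^2$, w.h.p. the following $\delta$-stable concept states exist.*

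- *FS. If $a>a_{\rm fs}$, there is one with $\max_\gamma W_\gamma=o(1)$.*
- *CR and OE. If $a<a_{\rm b}$, then for each $k$ and each sign there is one with $\mu^{1k}=\pm\operatorname{erf}t_g+o(1)$ and all other entries of $\mu$ equal to $o(1)$.*
- *Guests. If $a<a_{\rm gu}$, then for each $\gamma\ge2$ and each of the patterns $\xi^{\gamma1},\dots,\xi^{\gamma K},\eta^\gamma$ there is one whose overlap with that pattern on $\mathcal T$ is $\operatorname{erf}t_1+o(1)$. It has $\max_{\gamma'\ne\gamma}W_{\gamma'}=o(1)$.*

**Theorem 4 (sharpness).** *Fix $\rho\in(0,1)$ and $a,\delta,\epsilon>0$. There is $\epsilon'>0$ such that, for all large even $K$ and $\alpha=a\tau^2$, the following hold w.h.p.*

1. *If $a<a_{\rm fs}$, no $\delta$-stable concept state has $\max_\gamma W_\gamma\le\epsilon'$.*
2. *If $a>a_{\rm b}$, none has $\max_\gamma W_\gamma\ge\epsilon$.*
3. *If $a>a_{\rm gu}$, none has both $W_1\le\epsilon'$ and $\max_\gamma W_\gamma\ge\epsilon$.*

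*Moreover, if $a\notin\{a_{\rm fs},a_{\rm b}\}$, an FS, CR or OE state attains the minimum of $\mathcal E$ over all concept states, up to $o(1)$.*

Item 2 excludes every kind of bias, including mixtures of arbitrarily many examples and families. The last statement shows that the ansatz of Ref. [5], which singles out one example, captures the lowest energy near the archetype in this limit.

The shape of $A_\lambda$, determined in Appendix D, gives two further conclusions.

**The order of the transition changes at $\rho^2=2/3$.** If $\rho^2\ge2/3$, then $a_{\rm b}=a_{\rm fs}$, and the limiting bias $\operatorname{erf}t_g$ tends to zero as $a\uparrow a_{\rm b}$. The CR and OE states merge continuously with FS. If $\rho^2<2/3$, then $a_{\rm b}>a_{\rm fs}$. All three coexist between these loads, and the bias jumps to zero at $a_{\rm b}$.

**For $\rho\le0.9$, $a_{\rm gu}=\alpha_{\rm AGS}$.** The guest overlap on the tied neurons then follows the entire AGS retrieval curve, with $\alpha/\tau^2$ in place of the load. For sufficiently clean data the constraint $Q(t)\ge g$ becomes active, and the guest becomes unstable earlier to a bias within the host family.

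## VI. Comparison with the Replica Theory

Let $s=|y|$. At the states of Theorem 3, the RS noise amplitude $\sqrt{\alpha r}$ of Ref. [5] corresponds to $\tau s$. The relation $s(1-\chi)=\sqrt a$ of Appendix D is then the zero-temperature RS equation for $r$, with $\chi$ the susceptibility. The load denoted there by $\alpha^{fs}_{min}$ corresponds to
$$a_{\rm fs}\tau^2\sim\frac{4\rho^4}{\pi^2K}(1-\rho^2)^{K-2},$$
while $\alpha^{cr}_{max}$ and $\alpha^{oe}_{max_1}$ both correspond to $a_{\rm b}\tau^2$. The second OE branch reported at higher load lies outside our regime.

The numerical results of Ref. [5] use $K=4$, to which the theorems do not apply. At zero load, however, the mechanism can be checked directly for every $\rho\in(0,1)$. Take $K=4$, keep $M$ fixed, and set $\sigma_i=\operatorname{sgn}(S_i\pm\xi_i^{1k})$. As $N\to\infty$, the first block of $m$ tends to that of $\bar m$ plus $\pm\frac43\tau(\mathbf e_k-\mathbf 1/4)$, where $\mathbf e_k$ is a coordinate vector. The other blocks vanish. The local field tends to
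$$\kappa S_i\pm\frac{1-q}2\Big(\xi_i^{1k}-\frac{S_i}4\Big),\qquad \kappa=\frac{3+6q-q^2}{8(1+3q)}>\frac38(1-q).$$
Since $|\xi_i^{1k}-S_i/4|\le\frac34|S_i|$ off the ties, both configurations are fixed points w.h.p. In the limit they have $m^{1k}-m^{1l}=\pm(1-q)^2/2$ for $l\ne k$, which are the CR and OE profiles. Their limiting archetype overlaps are equal, because an example carries no information about the archetype at a tied neuron.

## VII. Conclusions

For many examples and small load, the variety of states near an archetype comes from ties in the majority vote. With an odd number of examples the concept is essentially rigid. With an even number, the tied neurons form a second memory whose limiting critical loads are given by (9). It accounts for the symmetric and biased states, separates continuous from discontinuous transitions, and can hold a second concept alongside the first.

We have not treated positive temperature or finite-$K$ corrections to the thresholds. The latter would be needed to resolve the difference between the CR and OE critical loads seen in Ref. [5].

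## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. Lett. **55**, 1530 (1985).

[3] J. F. Fontanari, J. Phys. France **51**, 2421 (1990).

[4] E. Agliari, F. Alemanno, A. Barra and G. De Marzo, Neural Networks **148**, 232 (2022).

[5] M. Benedetti, V. Dotsenko, G. Fischetti, E. Marinari and G. Oshanin, *Inferring Concepts from Noisy Examples in Hopfield-like Neural Networks*, arXiv:2602.01393.

[6] D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. A **32**, 1007 (1985).

[7] V. Gayrard, *Mixed memories in Hopfield networks*, arXiv:2504.04879.

[8] K. Toya, K. Fukushima, Y. Kabashima and M. Okada, J. Phys. A **33**, 2725 (2000).

[9] A. Callegaris and Y. Kabashima, arXiv:2610.40060.

[10] M. Stojnic, arXiv:2610.38437.

[11] C. M. Newman, Neural Networks **1**, 223 (1988).

[12] A. Bovier and V. Gayrard, Probab. Theory Relat. Fields **107**, 61 (1997).

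[13] M. Talagrand, Probab. Theory Relat. Fields **110**, 177 (1998).

[14] F. Camilli, P. Contucci and E. Mingione, arXiv:2610.32618.

[15] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, arXiv:2611.03306.

[16] H. Steffan and R. Kühn, Z. Phys. B **95**, 249 (1994).

[17] M. Stojnic, arXiv:2403.01907.

[18] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[19] L. Goldstein, Ann. Probab. **38**, 1672 (2010).

## Appendix A: Estimates on the disorder

**Tails.** Under both $\mathbb E$ and $\mathbb E_0$,
$$\mathbb E\cosh(\psi\cdot v)\le e^{g|v|^2}. \tag{A1}$$
The blocks of $\psi$ are independent and all but the first are symmetric, so it suffices to treat one block. Put $z=B^{-1/2}v_\gamma$. Hoeffding's lemma gives
$$\mathbb E\cosh(z\cdot\zeta)\le\cosh(\rho\,z\cdot\mathbf 1)\,e^{|z|^2/2}\le e^{g\,z^{\mathsf T}Bz/2}.$$
On a tie, the first block of $\psi$ equals $\sqrt g\,\zeta$, where $\zeta$ is uniform among sign vectors of zero sum. Generate $\zeta$ by pairing the coordinates at random and giving each pair opposite random signs. Given the pairing, $\mathbb Ee^{z\cdot\zeta}=\prod_{\{k,l\}}\cosh(z_k-z_l)\le e^{|z|^2}$ for every $z$. This proves (A1).

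In particular, each moment of $\psi\cdot v$ is bounded uniformly over unit vectors $v$. Under $\mathbb E_0$, the covariance $\Sigma$ of $\psi$ is the identity on the blocks $\gamma\ge2$. On the first block it vanishes along $\mathbf 1$ and equals $g_K=gK/(K-1)$ on $\mathbf 1^\perp$.

**Sums over sets of neurons.** For a nonempty set $D$ write $d=|D|/N$ and $L=\sqrt{\log(e/d)}$. W.h.p., for all $D$ and $v$,
$$\frac1N\sum_{i\in D}|\psi_i\cdot v|\le C(\sqrt{\alpha d}+dL)|v|, \tag{A2}$$
$$\frac1N\sum_{i\in\mathcal T}|\psi_i\cdot v|\le C(\sqrt{\alpha\tau}+\tau)|v|. \tag{A3}$$
Indeed, integrating (A1) against a Gaussian gives $\mathbb Ee^{(\psi\cdot v)^2/(8g)}\le\sqrt2$ for unit $v$. The unit sphere has a $\frac12$-net of at most $5^P$ points [18]. For a fixed set of size $j$, Markov's inequality therefore gives
$$\mathbb P\Big(\sup_{|v|=1}\sum_{i\in D}(\psi_i\cdot v)^2>32g\ell\Big)\le5^P2^{j/2}e^{-\ell}.$$
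Take $\ell=3P+2j\log(eN/j)$ and sum over the at most $(eN/j)^j$ sets of each size. The total is at most $(5/e^3)^P\sum_j(\sqrt2/e)^j\to0$, and Cauchy–Schwarz gives (A2). For (A3), condition on $\mathcal T$ and take $\ell=3P+|\mathcal T|$.

**Crosstalk.** Given the first family, the blocks $b_\gamma$, $\gamma\ge2$, are independent. They satisfy $\mathbb E|b_\gamma|^2=K(N-|\mathcal T|)/N^2$ and $\mathbb E|b_\gamma|^4\le CK^2/N^2$. The law of large numbers applies to the first block of $w^\circ$. Hence, in probability as $N\to\infty$,
$$|w^\circ-\bar w-b|\to0,\qquad|b|^2\to\alpha(1-\tau),\qquad\beta:=\max_\gamma\frac{|b_\gamma|}{|b|}\to0 . \tag{A4}$$
For even $K$, every block of a vector $y\in\Pi$ has norm at most $\beta|y|$.

**Gaussian approximation.** We use the mean central limit theorem [19]. If $X_j$ are independent and centered with total variance $V>0$, and $f$ is 1-Lipschitz, then
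$$\Big|\mathbb Ef\Big(\sum_j X_j\Big)-\mathbb Ef(\sqrt V Z)\Big|\le V^{-1}\sum_j\mathbb E|X_j|^3.$$
For $u$ vanishing on the first block, this gives
$$|\mathbb E_0f(\psi\cdot u)-\mathbb Ef(|u|Z)|\le C\max_\gamma|u_\gamma| . \tag{A5}$$

## Appendix B: Rigidity of concept states

We prove Theorem 1. Put $\varepsilon=\sqrt\alpha+\tau$, so that $\varepsilon\le2K^{-3/2}$ for large $K$. Since $\mathbb P(S<K\rho/2)\le e^{-K\rho^2/8}$, w.h.p. at most $K^{-3}N$ neurons have $S_i<K\rho/2$.

Let $\sigma$ be a concept state, and let $D$ be the set of untied neurons with $\sigma_i\ne\hat\eta_i$. Then $d\le d_0+K^{-3}\le2d_0$. The vector $\Delta=w(\sigma)-\bar w$ equals
$$w^\circ-\bar w+\frac1N\sum_{i\in\mathcal T}\sigma_i\psi_i+\frac2N\sum_{i\in D}\sigma_i\psi_i ,$$
so (A2)–(A4) give $|\Delta|\le C(\varepsilon+dL)$. There is nothing more to show if $D$ is empty. For $i\in D$, (2) and (4) imply $|S_i|/K\le|\psi_i\cdot\Delta|$. Summing and using (A2),
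$$\frac1{KN}\sum_{i\in D}|S_i|\le C(\sqrt{\alpha d}+dL)(\varepsilon+dL). \tag{B1}$$

We use (B1) twice. If $d\ge2K^{-3}$, its left side is at least $\rho d/4$, and its right side is at most $C(\varepsilon^2+d^2L^2)$. Choose $d_0$ so that $CdL^2\le\rho/8$ for $d\le2d_0$. It follows that $d\le CK^{-3}$ in every case.

Next, the left side is at least $d/K$. The bound just proved gives $(\sqrt{\alpha d}+dL)L\le CK^{-3}\log K$, so the contribution of $dL$ in the last factor of (B1) can be absorbed on the left. We obtain
$$d\le CK\varepsilon(\sqrt{\alpha d}+dL).$$
Thus either $d\le CK^2\alpha\varepsilon^2$ or $CK\varepsilon L\ge1$. Since $K\varepsilon\le2\varepsilon^{1/3}$, the second case gives $d\le e\exp(-c\varepsilon^{-2/3})\le C\varepsilon^4$. In both cases $d\le CK^2\varepsilon^4$. Finally $dL\le\sqrt d\le C\varepsilon$, so $|\Delta|\le C\varepsilon$.

It remains to treat the dynamics. As in (A4), $|w(\eta^1)-\mathbb E\psi|\le2\sqrt\alpha$ w.h.p. Also, $\psi\cdot\mathbb E\psi=\rho S/(1+(K-1)q)$ tends to $1$ in mean as $K\to\infty$. Suppose $\sigma$ differs from $\eta^1$ on a set $D$ with $d_0\le d\le2d_0$, and put $u=N^{-1}\sum_D\psi_i$. By (A2),
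$$\frac{H(\sigma)-H(\eta^1)}N=2u\cdot w(\eta^1)-2|u|^2\ge2d-Cd^2L^2-o(1).$$
This is positive if $d_0$ was chosen small enough and $K$ is large. A path of decreasing energy cannot cross this shell. ∎

## Appendix C: Computation of the reduced energy

We prove Theorem 2. Put $w=\bar w+\tau v$ and $v^\circ=(w^\circ-\bar w)/\tau$. Minimizing in (6) gives
$$\tau^2F_N(v)=\frac12|w|^2+\frac12|w^\circ|^2-\frac1N\sum_i|\psi_i\cdot w| .$$
On untied neurons write $|\psi_i\cdot w|=\hat\eta_i\psi_i\cdot w+2(\hat\eta_i\psi_i\cdot w)_-$. On tied neurons use $\psi_i\cdot\bar w=0$. Then
$$F_N(v)=\frac12|v-v^\circ|^2-\frac1{\tau N}\sum_{i\in\mathcal T}|\psi_i\cdot v|-\frac2{\tau^2N}\sum_{i\notin\mathcal T}(\hat\eta_i\psi_i\cdot w)_- . \tag{C1}$$
By (A4), $|v^\circ-\sqrt a\,e_1|=o(1)$. This yields the quadratic terms of (7).

**Untied neurons.** By (4), each summand in the last sum is at most $(\tau|\psi_i\cdot v|-1/K)_+$. Apply (A2) to the set where this is positive, and use $dL\le Cd^{3/4}$. The last term of (C1) is bounded in absolute value by
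$$2\tau^{-2}\max_{d\ge0}\big[C\tau(\sqrt{\alpha d}+d^{3/4})-d/K\big]\le CK^3\tau^2=o(1).$$

**Tied neurons.** Condition on $\mathcal T$ and put $n=|\mathcal T|$. The function $n^{-1}\sum_{\mathcal T}|\psi_i\cdot v|$ and its mean $\mathbb E_0|\psi\cdot v|$ are $C$-Lipschitz, by (A3) and (A1). For fixed $|v|\le R$, they differ by more than $\theta$ with probability at most $2e^{-cn\theta^2}$, by Hoeffding's inequality for sub-Gaussian variables [18]. A $\theta$-net of the ball has at most $(3R/\theta)^P$ points. Since $P/n\to a\tau$, the union bound succeeds with $\theta=\tau^{1/3}$ for large $K$. The middle term of (C1) is therefore $-\mathbb E_0|\psi\cdot v|+o(1)$, uniformly in $v$.

**Crosstalk.** Let $\Lambda$ be the set of blocks $\gamma\ge2$ with $|x_\gamma|>\sqrt\beta$, and let $\Lambda'$ contain the other blocks $\gamma\ge2$. Then $|\Lambda|\le R^2/\beta$, so $|y_\Lambda|\le R^2\sqrt\beta$. We may drop $y_\Lambda$ at a cost $O(\sqrt\beta)$.

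On $\Lambda'$, all blocks of $x$ and $x+y$ have norm $O(\sqrt\beta)$. Conditioning on the remaining blocks, (A5) lets us replace the contribution of $\Lambda'$ by a Gaussian, both in $\mathbb E_0|\psi\cdot(x+y)|$ and in $\mathbb E_0G(\psi\cdot x,|y|)$. The total Gaussian variances are respectively $|x_{\Lambda'}+y_{\Lambda'}|^2$ and $|x_{\Lambda'}|^2+|y|^2$. They differ by $O(\sqrt\beta)$, because $x\perp y$ gives $x_{\Lambda'}\cdot y_{\Lambda'}=-x_\Lambda\cdot y_\Lambda$. The two expectations thus differ by $O(\beta^{1/4})$, which vanishes by (A4). ∎

## Appendix D: Saddle point equations and stability

For $s>0$ and $t=h/(\sqrt2s)$, direct differentiation gives
$$G_h=\operatorname{erf}t,\quad G_s=sG_{hh}=\sqrt{2/\pi}\,e^{-t^2},\quad G_{hs}=-\frac hsG_{hh},\quad G_{ss}=\frac{h^2}{s^2}G_{hh}.$$
Together with (A1), these show that $F$ is Lipschitz on bounded sets, and that its second and third derivatives are bounded where $|y|\ge c$. All bounds are uniform in $K$ and $N$.

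Put $X=\psi\cdot x$, $s=|y|$ and $\chi=\mathbb E_0G_{hh}(X,s)$. For $x'\perp\Pi$,
$$\nabla_yF=(1-\chi)y-\sqrt a\,e_1,\qquad x'\cdot\nabla_xF=x'\cdot x-\mathbb E_0\Big[(\psi\cdot x')\operatorname{erf}\frac X{\sqrt2s}\Big]. \tag{D1}$$
If $s'$ and $s''$ are the radial and tangential variations of $y$, the Hessian form is
$$|x'|^2+s'^2+(1-\chi)s''^2-\mathbb E_0\big[G_{hh}(X,s)\,(\psi\cdot x'-s'X/s)^2\big]. \tag{D2}$$

**A two-parameter function.** We will compare $F$ with
$$f_\lambda(h,s)=\frac{h^2}{2\lambda}+\frac12(s-\sqrt a)^2-G(h,s).$$
Writing $\chi=G_{hh}(h,s)$ in this context, its critical points satisfy $h=\lambda\operatorname{erf}t$ and $s(1-\chi)=\sqrt a$. Its Hessian form is
$$h'^2/\lambda+s'^2-\chi(h'-\sqrt2\,ts')^2, \tag{D3}$$
which is positive definite exactly when $\chi(\lambda+2t^2)<1$.

The critical point with $h=0$ has $s=\sqrt a+\sqrt{2/\pi}$ and $\chi=\sqrt{2/\pi}/s$. For $\lambda=g$ the condition becomes $g\chi<1$, that is, $a>a_{\rm fs}$.

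Critical points with $h>0$ correspond to solutions of $A_\lambda(t)=\sqrt{2a}$, and have $\chi=1/(\lambda Q(t))$. Moreover,
$$A_\lambda'(t)=\frac{2e^{-t^2}}{\sqrt\pi\,t}\big[2t^2-\lambda(Q(t)-1)\big],\qquad Q(t)=\sum_{j\ge0}\frac{(2t^2)^j}{(2j+1)!!}.$$
So (D3) is positive definite exactly when $A'_\lambda(t)<0$. The same equivalences hold with non-strict inequalities.

**The shape of $A_\lambda$.** The function $A_\lambda$ is positive for $t>0$, starts from $2(\lambda-1)/\sqrt\pi$, and vanishes at infinity. The ratio $(Q-1)/(2t^2)$ increases strictly from $1/3$ to infinity. Hence $A_\lambda$ decreases strictly if $\lambda\ge3$, and has a single interior maximum if $\lambda<3$. Since $g=3$ means $\rho^2=2/3$, this proves the statement on the order of the transition.

It follows that $A_g'(t_g)<0$ when $a<a_{\rm b}$. Likewise $A_1'(t_1)<0$ and $Q(t_1)>g$ when $a<a_{\rm gu}$. In all three cases of Theorem 3, we therefore have a critical point at which (D3) is positive definite and $g\chi<1$.

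Finally, the maximizer $t_*$ of $A_1$ satisfies $Q(t_*)=1+2t_*^2$. As $Q(3/2)=5.41\ldots<11/2$, we have $t_*>3/2$ and $Q(t_*)>11/2$. If $\rho\le0.9$ then $g<5.27$, so $a_{\rm gu}=\alpha_{\rm AGS}$.

## Appendix E: Construction of the stable states

We prove Theorem 3. Choose a gain $\lambda$ and a vector $u$ supported on one block as follows.

| State | $\lambda$ | Block | $u$ | $Y=\psi\cdot u$ on a tie |
|---|---|---|---|---|
| CR, OE | $g$ | $1$ | $\pm\sqrt{1-q}\,(\mathbf e_k-\mathbf 1/K)$ | $\pm\xi^{1k}$ |
| Guest example | $1$ | $\gamma$ | $B^{1/2}\mathbf e_k$ | $\xi^{\gamma k}$ |
| Guest archetype | $1$ | $\gamma$ | $\mathbf 1/\sqrt K$ | $\eta^\gamma+o(1)$ in mean square |

Project $u$ orthogonally to $\Pi$, which changes it by $O(\beta)$. Then $u$ is an eigenvector of $\Sigma$ with eigenvalue $\lambda+o(1)$. Also $|u|^2=1/\lambda+o(1)$, and $|Y|=1+o(1)$ in mean square. Let $(h,s)$ be the critical point from Appendix D, and put $v_*=hu+se_1$. For FS use the first row with $h=0$. All estimates below are uniform in $k$ and $\gamma$.

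**A well in $F$.** In mean square, $\operatorname{erf}(tY)=Y\operatorname{erf}t+o(1)$ and $G_{hh}(hY,s)=G_{hh}(h,s)+o(1)$. By (D1), $|\nabla F(v_*)|=o(1)$.

In (D2) write $x'=h'u+x''$ with $x''\perp u$. Cauchy–Schwarz and the fourth-moment bound let us replace $G_{hh}(hY,s)$ by the constant $\chi$. Up to $o(1)$ on unit vectors, (D2) then equals (D3) plus
$$(1-\chi)s''^2+|x''|^2-\chi\,x''^{\mathsf T}\Sigma x'' .$$
Since $\Sigma\le g_KI$ and $g\chi<1$, the Hessian is uniformly positive. Taylor's formula and Theorem 2 give constants $r,c>0$ such that
$$F_N(v)\ge F_N(v_*)+c|v-v_*|^2-o(1)\qquad\text{for }|v-v_*|\le r. \tag{E1}$$

**A barrier in $H$.** Let $v_N$ minimize $F_N$ on this ball. By (E1), $|v_N-v_*|=o(1)$. Take $\sigma$ aligned with $v_N$. The quadratic $\mathcal E(\sigma)+\frac12|v-v(\sigma)|^2$ lies above $F_N$ and touches it at $v_N$, so it has a local minimum there. Hence $v(\sigma)=v_N$, and
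$$\mathcal E(\sigma)=F_N(v_N)=f_\lambda(h,s)+o(1). \tag{E2}$$

Every configuration satisfies $\mathcal E(\sigma')\ge F_N(v(\sigma'))$. Configurations of lower energy therefore have $v(\sigma')$ outside the ball. A single flip moves $v$ by at most $2\sqrt{gP}/(\tau N)\to0$. A path to lower energy must visit the shell $r/2\le|v-v_*|\le r$, where (E1) gives $\mathcal E\ge\mathcal E(\sigma)+cr^2/5$. So $\sigma$ is $\delta$-stable with $\delta=cr^2/5$.

At an untied neuron with $\sigma_i\ne\hat\eta_i$, alignment gives $\tau|\psi_i\cdot v_N|\ge1/K$. By (A2) there are at most $CK\tau N$ such neurons. Thus $O=1-o(1)$, and $\sigma$ is a concept state.

**Overlaps.** We have $\mu=\overline C^{1/2}v_N$, and each row of $\overline C^{1/2}$ is a unit vector supported on one block. Entrywise, $\mu=h\overline C^{1/2}u+o(1)$, and blocks other than the chosen one have weight $o(1)$. With $h=\lambda\operatorname{erf}t_\lambda$ and (5), this gives the stated overlaps with examples.

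For a guest archetype we get $\mu^{\gamma k}=\rho\operatorname{erf}t_1+o(1)$ for all $k$. Hoeffding's inequality and a union bound show that w.h.p., for all $\gamma\ge2$,
$$\frac1{|\mathcal T|}\sum_{i\in\mathcal T}\Big|\frac1K\sum_k\xi_i^{\gamma k}-\rho\eta_i^\gamma\Big|\le\frac2{\sqrt K}.$$
Averaging (5) over $k$ gives the overlap with $\eta^\gamma$. ∎

## Appendix F: Sharpness of the critical loads

We prove Theorem 4. Suppose one of items 1–3 fails for every $\epsilon'$. We can then choose $K\to\infty$, $\epsilon'\to0$, and realizations satisfying all the preceding estimates, each containing a $\delta$-stable concept state $\sigma$ of the excluded kind. By Theorem 1, $v=v(\sigma)=x+y$ stays bounded.

**Stability implies approximate minimality.** Suppose $F_N<\mathcal E(\sigma)+\delta$ on the segment from $v$ to a point $v'$. Move along the segment and flip each neuron when its field changes sign, performing simultaneous flips one at a time. Each configuration visited is aligned with some point of the segment. By (6), its rescaled energy is at most the value of $F_N$ there. Stability therefore forces $F_N(v')\ge\mathcal E(\sigma)=F_N(v)$.

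Theorem 2 and the Lipschitz bound on $F$ now give a fixed $r>0$ with
$$F(v')\ge F(v)-o(1)\qquad\text{for }|v'-v|\le r. \tag{F1}$$
This keeps $s=|y|$ bounded away from zero. Otherwise, replacing $y$ by $\min(r/2,\sqrt a)\,e_1$ would lower (7) by a fixed amount, since $G$ is nondecreasing in $s$. The derivative bounds of Appendix D therefore apply. By (F1) and Taylor's formula, the gradient at $v$ is $o(1)$ and the Hessian is at least $-o(1)$.

**Limiting conditions.** Put $h^2=\mathbb E_0X^2$. Pass to a subsequence along which $|x|,h,s,\chi$ converge, and use the same symbols for the limits. The tangential direction in (D2) gives $\chi\le1$. Then (D1) gives
$$s(1-\chi)=\sqrt a,\qquad|x|^2=\lim\mathbb E_0\Big[X\operatorname{erf}\frac X{\sqrt2s}\Big]. \tag{F2}$$
From the form of $\Sigma$, we have $h^2\le\lambda|x|^2$ with $\lambda=g$.

If $W_1\to0$, then $h=|x|$ and we may take $\lambda=1$. In that case, test (D2) on a unit vector of the first block orthogonal to $\mathbf 1$. Up to $o(1)$ in mean square, $X$ is independent of that block. We obtain
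$$g\chi\le1\qquad\text{if }W_1\to0 . \tag{F3}$$

**Item 1.** If $\max_\gamma W_\gamma\to0$, then (A5) shows that $X$ tends in law to a centered Gaussian. Its moments are uniformly bounded, so Gaussian integration by parts in (F2) gives $|x|^2=\chi|x|^2$. Since $\chi<1$, the limit of $|x|$ is zero. Then $s\chi=\sqrt{2/\pi}$ and $s=\sqrt a+\sqrt{2/\pi}$. Inequality (F3) becomes $a\ge a_{\rm fs}$, a contradiction.

**Items 2 and 3.** Here $|x|\ge\epsilon$, because the blocks of $y$ vanish. Put $t=h/(\sqrt2s)$. The function $z\mapsto\sqrt z\operatorname{erf}\sqrt z$ is concave, since its derivative $\operatorname{erf}\sqrt z/(2\sqrt z)+e^{-z}/\sqrt\pi$ decreases. The function $e^{-z}$ is convex. Jensen's inequality in the variable $X^2$ gives
$$|x|^2\le h\operatorname{erf}t,\qquad\sqrt2\,s\chi\ge\frac2{\sqrt\pi}e^{-t^2}.$$
The first inequality implies $h>0$ and $\sqrt2\,s\le\lambda\operatorname{erf}(t)/t$. Combining these bounds with (F2),
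$$\sqrt{2a}=\sqrt2\,s-\sqrt2\,s\chi\le A_\lambda(t),\qquad\chi\ge\frac1{\lambda Q(t)} .$$
With $\lambda=g$ we get $a\le a_{\rm b}$, which proves item 2. For item 3 take $\lambda=1$. Then (F3) forces $Q(t)\ge g$, so $a\le a_{\rm gu}$.

**Lowest energy.** Let $\sigma$ now be any concept state, with $h^2=\mathbb E_0X^2$ and $s=|y|$. The function $G$ is concave in $h^2$, because $G_h/h$ decreases. Also $|x|^2\ge h^2/g_K$ and $|y-\sqrt a\,e_1|\ge|s-\sqrt a|$. Theorem 2 and Jensen's inequality give
$$\mathcal E(\sigma)\ge\min_{h,s\ge0}f_g(h,s)-o(1).$$
The function $f_g$ is coercive, even in $h$, and decreasing in $s$ near $s=0$. Its minimum is therefore a critical point with nonnegative Hessian. By Appendix D, either $h=0$ and $a\ge a_{\rm fs}$, or $t=t_g$ and $a\le a_{\rm b}$. When $a\notin\{a_{\rm fs},a_{\rm b}\}$, the corresponding state of Theorem 3 exists, and by (E2) it attains this minimum up to $o(1)$. ∎
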